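# The Price of Rewiring at Low Wiring Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, how many heads are needed to rewire circuits at any fixed wiring rank. Xiao et al. showed that if each of $r$ readers must select one of $w$ writers, rank one costs about $\min\{w, r^2\log w\}$ heads per reader. We show that the quadratic dependence on $r$ disappears at rank two. There $O(r\log r\log w)$ heads per reader suffice, and at rank three $O(r\log w)$ suffice. Conversely, for $w\le 2^r$, every fixed rank needs $\Omega(\min\{w, r\log w/\log^2 r\})$ heads per reader, even with arbitrary real wiring matrices. For example, at $w=r^2$ the price is exactly $r^2$ at rank one, $O(r\log^2 r)$ at rank two, and $\Omega(r/\log r)$ at every fixed rank.

## 1 Introduction

Attention heads form circuits through virtual weights that are fixed after training [2]. To run different circuits on different tokens, an architecture can keep spare heads, or it can modulate its connections with a per-token *wiring matrix*. Xiao, Meng, Li and Yuan [1] measure the second resource by the rank of that matrix.

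Their main theorem gives the price in heads at rank one, which they call node gating. The number of heads per reader is $N(w,r-1)$, the smallest ground set of an $(r-1)$-cover-free family of $w$ sets. At the other extreme, rank $r$ needs one head per reader. For the ranks in between, their theorem gives no lower bound. It gives an upper bound by splitting the readers into $k$ node-gated groups, but for fixed $k$ that bound is still quadratic in $r$.

We extend the theorem to higher ranks. The exponent of $r$ falls from two to one between ranks one and two, and it does not fall again at any fixed rank. The upper bound assigns heads by an eviction process on a hierarchy of random partitions. The lower bound combines an entropy argument with containers for low-rank matrices.

## 2 Rewirable Circuits at Rank $k$

**Layouts and tasks.** We use the model of [1, Appendix A.2]. There are $w\ge2$ writers and $r\ge2$ readers, and reader $j$ has its own set $H_j$ of heads. Each head $h$ has a fixed *support* $S_h\subseteq[w]$, the writers whose virtual weight to $h$ is nonzero. The supports form a *layout*.

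At a token, the architecture picks a real wiring matrix $C=(c_{yh})$. Head $h$ *receives* writer $y$ if $y\in S_h$ and $c_{yh}\ne0$. A *task* is any map $\pi:[r]\to[w]$. The matrix $C$ *realizes* $\pi$ if, for each $j$, some head of $H_j$ receives $\pi(j)$ and no head of $H_j$ receives another writer.

**Definition 2.1.** $N_k(w,r)$ is the least $N$ for which some layout with at most $N$ heads per reader realizes every task with a wiring matrix of rank at most $k$.

In this notation, the theorem of [1] is $N_1(w,r)=N(w,r-1)$. Throughout, $\log$ has base two, and the constants in $O(\cdot)$ are absolute unless $k$ is said to be fixed.

**The price of rewiring at rank $k$.**

**Theorem 2.2.** *There is an absolute constant $c>0$ such that the following hold for $2\le k<r$.*

*(i) $N_k(w,r)\le\lceil w/k\rceil$, and*
$$N_2(w,r)=O(r\log r\log w),\qquad N_k(w,r)=O\Big(\frac rk+\frac{r\log w}{k^2}\Big)\quad(k\ge3).$$

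*(ii) For all $w$,*
$$N_k(w,r)\ge c\min\Big\{\frac wk,\ \frac{r}{k^2\log r}\Big\}.$$

*(iii) For $w\ge r^4$,*
$$N_k(w,r)\ge \frac{c\,r\log w}{k^8\,\log r\,\log(r\log w)}.$$

The proofs are in Appendices A.3–A.5. Using (ii) for $w<r^4$ and (iii) otherwise gives the following.

**Corollary 2.3.** *Fix $k\ge2$. For $r>k$ and $w\le2^r$,*
$$\Omega\Big(\min\Big\{w,\frac{r\log w}{\log^2r}\Big\}\Big)\le N_k(w,r)\le O\big(\min\{w,\ r\log w\}\big),$$
*with one more factor $\log r$ in the upper bound when $k=2$.*

At rank one, the price is $\Theta(w)$ as soon as $r>\sqrt w$. At a fixed rank $k\ge2$, it is $o(w)$ for $r=o(w/\log^2w)$ and $\Theta(w)$ for $r\ge w\log w$.

**The logarithms in the lower bound.** Both logarithms in the denominator of (iii) are needed in any bound that depends polynomially on $k$.

**Proposition 2.4.** *If $w$ is sufficiently large, $r\le w\le2^r$ and $k\ge4\log\log\log w$, then $N_k(w,r)=O\big(r\log w/(\log\log w)^2\big)$.*

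At $w=2^r$ and $k=\lceil4\log\log r\rceil$, this matches (iii) within a factor $O((\log\log r)^8)$. The proof is in Appendix A.6.

## 3 Method

### 3.1 From Clean Heads to Bounded Overhearing

A *partial task* is a map $\pi:J\to[w]$ with $J\subseteq[r]$. Its *active* writers are $Y=\pi(J)$. A head $h\in H_j$ is *eligible* if $\pi(j)\in S_h$, and it then *overhears* the set
$$E_h=(S_h\cap Y)\setminus\{\pi(j)\}.$$
Node gating requires heads that overhear nothing. Higher rank allows each writer to silence a few listeners.

**Lemma 3.1.**

*(a) A partial task is realized at rank at most $k$ if and only if there are eligible heads $h_j\in H_j$, keys $a_y\in\mathbb R^k$ for $y\in Y$, and queries $b_j\in\mathbb R^k$ such that, for all $j\in J$,*
$$\langle a_{\pi(j)},b_j\rangle\ne0,\qquad \langle a_y,b_j\rangle=0\quad(y\in E_{h_j}).\tag{1}$$

*(b) Such keys and queries exist if every writer is overheard by at most $k-1$ chosen heads. They also exist if every chosen head overhears at most $k-1$ writers.*

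*(c) If $J$ is split into parts that are realized at ranks $k_1,k_2,\dots$, then $\pi$ is realized at rank at most $\sum_i k_i$.*

At rank two it is therefore enough to make the overheard sets pairwise disjoint.

### 3.2 Construction

**Pools.** Put $\lambda=\ln(4rw)$. A *pool* gives each reader $n$ partitions of $[w]$ into $q$ possibly empty parts, with one head for each part. Under any partial task, reader $j\in J$ has $n$ eligible heads in the pool. For $F\subseteq[w]$, let $\omega_j(F)$ be the average of $|(S_h\cap F)\setminus\{\pi(j)\}|$ over these heads.

**Lemma 3.2.** *For $s\ge1$ and $\varepsilon>0$, there is a pool with $q=\lceil4s/\varepsilon\rceil$ and $n=\lceil2\lambda/\varepsilon\rceil$ such that every partial task with $|J|\le s$ and every $F\subseteq[w]$ satisfy*
$$\sum_{j\in J}\omega_j(F)\le\varepsilon(|J|+|F|).\tag{2}$$

We call this an $(s,\varepsilon)$-pool.

**Levels.** Fix $k\in\{1,2,3\}$ and $s\ge1$. For $\ell\ge0$, put
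$$s_\ell=4^{-k\ell}s,\qquad\theta_\ell=4^{-k-1-\ell},\qquad\varepsilon_\ell=\frac{\theta_\ell}{4k}.$$
The layout has one $(s_\ell,\varepsilon_\ell)$-pool for each level $\ell$ with $s_\ell\ge1$. We write $\omega_j^\ell$ for its averages. Higher levels serve fewer readers and offer each of them more eligible heads.

**Eviction.** Given a partial task with at most $s$ readers, let all of them wait at level $0$. The process records sets of writers and never erases a record. Let $F_{\ell,m}$ be the set of active writers that lie in at least $m$ records of level $\ge\ell$. In particular, $F_{\ell,0}=Y$.

While some reader $j$ is waiting, say at level $i$, perform the following step.

1. Seat $j$ at an eligible head $h$ of the level-$i$ pool such that
$$|E_h\cap F_{\ell,m}|\le k\,2^{i-\ell+1}\,\omega^i_j(F_{\ell,m})\qquad(0\le\ell\le i,\ 0\le m<k).\tag{3}$$
Then record $E_h$ at level $i$.
2. Go through the writers $y\in E_h$ one at a time. If $k$ seated readers overhear $y$, evict one of lowest level among them. That reader now waits at its next level.

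### 3.3 Rewiring Capacity

**Proposition 3.3.** *The process is well defined and terminates with every writer overheard by at most $k-1$ readers. Hence all partial tasks with at most $s$ readers are realized at rank at most $k$. The number of heads per reader is $O(s^2\lambda)$ for $k=1$, $O(s\lambda\log 2s)$ for $k=2$, and $O(s\lambda)$ for $k=3$.*

An eviction requires $k$ overheard sets to meet, so the population shrinks by a factor $4^k$ per level. The cost of a pool per unit of capacity grows by only $4^2$. The total cost is thus a geometric series with ratio $4^{2-k}$, which explains the change at rank two. The case $k=1$ recovers the classical bound.

## 4 Connections to Prior Work

The table compares heads per reader for $r^4\le w\le2^r$, up to constants depending on the rank.

| Wiring rank | Lower bound | Upper bound | Source |
|---|---|---|---|
| $1$ | $r^2\log w/\log r$ | $r^2\log w$ | [1], using [4, 5] |
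| fixed $k\ge2$ | none | $r^2\log w$ | [1], applied to $k$ groups |
| $2$ | $r\log w/\log^2r$ | $r\log r\log w$ | this paper |
| fixed $k\ge3$ | $r\log w/\log^2r$ | $r\log w$ | this paper |

**Cover-free families.** These families go back to Kautz and Singleton [3]. Following Huang and Liu [6], Hu and Zhang [7] proved that a $t$-cover-free family with more sets than points has at least $(t+1)^2$ points. This gives $N_1(w,r)=w$ for $w\le r^2$. De Bonis [8] relaxes cover-freeness by allowing several simultaneous transmissions to succeed. None of these results bounds the number of heads under a rank constraint $k\ge2$, and we know of no earlier such lower bound.

**Minrank and index coding.** Once the heads are chosen, (1) is the minrank condition of index coding [10]. Lemma 3.1(b) is the familiar use of polynomial codes in that setting, as in Birk and Kol [9]. Alon et al. [12], building on Golovnev, Regev and Weinstein [11], bound the minrank of random graphs by counting zero patterns [13]. We borrow that tool. Our layouts, however, are arbitrary, and the heads are chosen after the task is known.

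**Hashing and containers.** Lemma 3.2 is a standard random-hashing estimate. Levels and evictions are ideas from multilevel hashing [15] and cuckoo hashing [16]. The fingerprints in Appendix A.5 follow the method of Kleitman and Winston [14], with the dimension of a span as the potential.

## 5 Conclusion

The quadratic price of rewiring is specific to rank one. For $w\le2^r$, every fixed rank $k\ge2$ costs $\min\{w,r\log w\}$ heads per reader, up to powers of $\log r$. We have not determined the exact logarithmic factors at fixed rank or the exact dependence on $k$, and the classical gap at rank one is unchanged.

Like the theorem of [1], our results concern which wiring matrices exist. The lower bounds apply to every architecture of the given rank in this model. The upper bounds assume that the architecture can generate the required keys and queries.

## A Theory of Low-Rank Rewiring

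### A.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* (a) Given $C$, choose for each $j$ a head that receives $\pi(j)$, and factor $C$ through $\mathbb R^k$. Conversely, set $c_{yh_j}=\langle a_y,b_j\rangle$ for $y\in Y$ and $j\in J$, and set all other entries to zero.

(b) In the first case, take $b_j=(1,j,\dots,j^{k-1})$. Let $a_y$ be the coefficient vector of the polynomial $\prod_{j:\,y\in E_{h_j}}(z-j)$. Then $\langle a_y,b_j\rangle=0$ exactly when $y\in E_{h_j}$, which gives (1). In the second case, exchange the roles of keys and queries.

(c) Add the matrices built in (a). They are supported on disjoint sets of columns. ∎

*Proof of Lemma 3.2.* Take the partitions from independent uniformly random maps $[w]\to[q]$. Fix a partial task and a set $F$, with $J$ and $F$ nonempty.

The variable $Z=n\sum_j\omega_j(F)$ is a sum of at most $ns|F|$ independent Bernoulli variables of mean $1/q$. Hence
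$$\mathbb E e^Z\le e^{2ns|F|/q}\le e^{\varepsilon n|F|/2}.$$
By Markov's inequality, (2) fails with probability at most
$$e^{-\varepsilon n(|J|+|F|)/2}\le(4rw)^{-|J|-|F|}.$$
There are at most $(rw)^aw^b$ choices with $|J|=a$ and $|F|=b$. The total failure probability is therefore at most $\sum_{a,b\ge1}4^{-a-b}<1$. ∎

### A.2 Proof of Proposition 3.3

After each step, every writer is overheard by at most $k-1$ seated readers. Indeed, seating raises this number by at most one, and the evictions restore the bound.

We prove by induction on the steps that, for every $\ell$, at most $s_\ell$ readers have ever reached level $\ell$. This holds at the start.

**The next step is possible.** If a reader waits at level $i$, then $s_i\ge1$, so the pool exists. By Markov's inequality, the fraction of its eligible heads that violate (3) is at most
$$\sum_{\ell=0}^i k\cdot\frac1{k2^{i-\ell+1}}<1.$$

**The bound is preserved.** Consider the state after this step. For $1\le m\le k$, let $X_{\ell,m}$ be the sum of $|E_h\cap F_{\ell,m-1}|$ over all steps so far at levels $\ge\ell$. Each term is evaluated just before its record is made. A writer can enter $F_{\ell,m}$ only through such a term, so
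$$|F_{\ell,m}|\le X_{\ell,m}.$$

Suppose that a reader is evicted from level $\ell$ because of $y$. The $k$ readers overhearing $y$ all have level $\ge\ell$, and one of them has just been seated. So the step has level $\ge\ell$, and $y$ lay in $E_h\cap F_{\ell,k-1}$ before the new record. Each $y$ causes at most one eviction per step. Therefore at most $X_{\ell,k}$ readers have reached level $\ell+1$.

Each reader takes at most one step per level, and by induction at most $s_i$ readers have taken a step at level $i$. The sets $F_{\ell,m}$ only grow. So (3) and (2) give
$$X_{\ell,m}\le\sum_{i\ge\ell}k2^{i-\ell+1}\varepsilon_i\,(s_i+|F_{\ell,m-1}|)\le\theta_\ell\,(s_\ell+|F_{\ell,m-1}|).$$
We iterate from $|F_{\ell,0}|\le s$ and use $\theta_\ell^ks=\theta_0^ks_\ell$:
$$X_{\ell,k}\le(\theta_\ell+\dots+\theta_\ell^k)s_\ell+\theta_\ell^ks\le3\theta_0s_\ell<s_{\ell+1}.$$
This completes the induction.

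**Termination and cost.** Only finitely many levels can be reached, so the process ends with all readers seated. Lemma 3.1(b) then realizes the task. Level $\ell$ uses
$$O(s_\ell\lambda/\varepsilon_\ell^2)=O\big(s\lambda\,4^{(2-k)\ell}\big)$$
heads per reader. Summing over the levels with $4^{k\ell}\le s$ gives the three bounds. ∎

### A.3 Proof of Theorem 2.2(i)

Partition $[w]$ into $\lceil w/k\rceil$ supports of size at most $k$. Lemma 3.1(b) gives $N_k\le\lceil w/k\rceil$. This implies the other bounds when $w<r$.

Assume now that $w\ge r$, so that $\lambda=O(\log w)$. Proposition 3.3 covers $k=2$.

For $k\ge3$, let $G(s,k)$ be the least number of heads per reader that realizes all partial tasks with at most $s$ readers at rank at most $k$. Put
$$g(s,k)=\frac sk\Big(1+\frac\lambda k\Big).$$
If $s\le k$, one head of full support suffices. If $s>k$ and $3\le k\le5$, Proposition 3.3 gives $G(s,k)=O(g(s,k))$.

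Let $s>k\ge6$ and $k'=\lfloor k/2\rfloor$. An $(s,k'/64)$-pool has $O(g(s,k))$ heads per reader. By (2), $\sum_j\omega_j(Y)\le k's/32$. So all but at most $s/32$ readers have an eligible head that overhears fewer than $k'$ writers. These readers are served at rank $k'$, and Lemma 3.1(c) gives
$$G(s,k)\le O(g(s,k))+G(s/32,k').$$
Since $k'\ge k/3$, we have $g(s/32,k')\le\frac9{32}g(s,k)$. Hence $G(r,k)=O(1+g(r,k))=O(g(r,k))$. ∎

### A.4 Counting ranks and proof of Theorem 2.2(ii)

Rónyai, Babai and Ganapathy [13] proved that $M$ polynomials of degree at most $D$ in $v$ variables have at most $\binom{MD+v}{v}$ zero patterns. This form of the bound is also stated in [12, Lemma 2.3].

**Lemma A.1.** *Take $M$ matrices with at most $\rho$ rows, whose entries are polynomials of degree at most one in $v$ real variables. The list of their ranks takes at most $(3M\rho^2)^v$ values.*

*Proof.* A matrix has rank less than $i$ exactly when the sum of the squares of its $i\times i$ minors vanishes. So the ranks are determined by the zero pattern of $M\rho$ polynomials of degree at most $2\rho$. Finally, $\binom{2M\rho^2+v}{v}\le(2M\rho^2+1)^v$. ∎

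*Proof of Theorem 2.2(ii).* Take a layout with $N=N_k(w,r)\ge1$ heads per reader, and put
$$s=\min\{w,\lfloor r/(2k\log r)\rfloor\}.$$
It suffices to show that $Nk\ge s/16$, so assume $Nk<s$.

Give writer $j$ to reader $j$ for $j\le s$. Give each of the other readers, of which there are at least $r/2$, an independent uniform writer in $[s]$. The active set is then always $[s]$.

Fix keys $a_1,\dots,a_s$. Say that $h$ *isolates* $y\in S_h\cap[s]$ if $a_y$ lies outside the span of the other keys indexed by $S_h\cap[s]$. The writers isolated by one head have linearly independent keys. So the heads of one reader isolate at most $Nk$ writers. By (1), the writer of each reader must be isolated by one of its heads. For a fixed isolation relation, this has probability at most $(Nk/s)^{r/2}$.

The isolation relation is determined by the ranks of at most $rN(s+1)$ matrices with $k$ rows, in $ks$ variables. Since $Nk<s\le r/2$, Lemma A.1 bounds the number of relations by
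$$(3r^2Nk^2)^{ks}\le r^{4ks}\le2^{2r}.$$
Every task is realized, so $2^{2r}(Nk/s)^{r/2}\ge1$. Hence $Nk\ge s/16$. ∎

### A.5 Proof of Theorem 2.2(iii)

We construct a task in which at most half of the readers can use heads of small support, and few can use heads of large support.

**Setting.** Take a layout that realizes all tasks at rank at most $k$. Add empty heads so that each reader has exactly $N$. Put
$$\Lambda=\log(r\log w),\qquad p=Lk^7\Lambda/r,$$
where $L$ is a sufficiently large absolute constant.

First suppose that $p>1/2$. Fix $k+1$ readers. If $w>k2^{(k+1)N}$, then some $k+1$ writers lie in exactly the same supports of these readers. Assign these writers to these readers bijectively. Then (1) gives a nonsingular diagonal matrix of order $k+1$ and rank at most $k$, which is impossible. Hence
$$N\ge\frac{\log(w/k)}{k+1}\ge\frac{\log w}{4k}.$$
This implies (iii), because $r<2Lk^7\Lambda$.

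Now let $p\le1/2$. Choose $m=\lfloor r/(2k)\rfloor$ disjoint *groups* of $2k$ readers, and let $R$ be their union. We consider only these readers and their heads. Put
$$\beta=32k\ln r,\qquad\eta=\frac p{64k^2},\qquad t=\Big\lceil\frac k\eta\Big\rceil\le\frac{65r}{Lk^4\Lambda}.$$
For large $L$, we have $r\ge32$, $p\ge e/r$, $m\ge r/(4k)\ge L/2$ and $t\le|R|/16$. We assume that
$$96\,kNp\ln r\le\tfrac12\ln w\tag{4}$$
and derive a contradiction. The negation of (4) gives (iii) with $c=1/(192L)$.

**Step 1: a regular set of writers.** For nonempty $W\subseteq[w]$, let
$$\Phi(W)=\frac1{|R|}\sum_h\min\Big\{p,\frac{|S_h\cap W|}{|W|}\Big\}\in[0,Np].$$
Fix $W$ maximizing $\ln|W|-\beta\Phi(W)$, and let $\nu$ be the uniform measure on $W$. Comparison with $[w]$ gives
$$|W|\ge we^{-\beta Np}.\tag{5}$$
Call $h$ *dense* if $\nu(S_h)\ge p$, and *sparse* otherwise.

For a partition of $W$ into at most $r^k$ nonempty parts $W_i$, define
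$$\delta_h=\min\{p,\nu(S_h)\}-\sum_i\min\{p\,\nu(W_i),\ \nu(S_h\cap W_i)\}\ \ge0.$$
Maximality of $W$ gives $\beta(\Phi(W)-\Phi(W_i))\le\ln(1/\nu(W_i))$. Averaging with weights $\nu(W_i)$ yields
$$\frac1{|R|}\sum_h\delta_h\le\frac{\ln r^k}{\beta}=\frac1{32}.\tag{6}$$
Let $h$ be dense and let $A$ be a union of parts. The sum in the definition of $\delta_h$ is at most $\nu(S_h\cap A)+p(1-\nu(A))$, so
$$\delta_h\ge p\,\nu(A)-\nu(S_h\cap A).\tag{7}$$

**Step 2: containers.** A *fingerprint* is a sequence $(g_1,v_1),\dots,(g_t,v_t)$ of heads $g_i$ and vectors $v_i\in\mathbb R^k$. For $x\in W$ and a subspace $B\subseteq\mathbb R^k$, put
$$V(x)=\operatorname{span}\{v_i:x\in S_{g_i}\},\qquad A_B=\{x\in W:B\not\subseteq V(x)\}.$$
Let $\mathcal A$ be the family of all sets $A_B$. We have $A_B\cup A_{B'}=A_{B+B'}$, and any sum of subspaces of $\mathbb R^k$ is the sum of at most $k$ of them. So every union of members of $\mathcal A$ belongs to $\mathcal A$ and equals the union of at most $k$ of those members.

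For a dense head $h$, let $U_h$ be the union of all $A\in\mathcal A$ with $\nu(S_h\cap A)\le\eta$. Then
$$\nu(S_h\cap U_h)\le k\eta=\frac{p}{64k}.$$
The *container* of reader $j$ is
$$D_j=\bigcup_{h\in H_j\text{ dense}}(S_h\cap U_h).$$
It depends on the fingerprint only through $\mathcal A$. We claim that
$$\sum_{j\in R}\nu(D_j)\le|R|/16.\tag{8}$$

To see this, partition $W$ by the value of $V(x)$. There are at most $(t+1)^k\le r^k$ parts, and each $U_h$ is a union of parts. Let $Z$ be the union of all members of $\mathcal A$ of measure at most $1/(32k)$. Then $\nu(Z)\le1/32$.

If $\nu(U_h)\le1/(32k)$, then $U_h\subseteq Z$. Otherwise (7) gives
$$\delta_h\ge\frac p{32k}-\frac p{64k}\ge\nu(S_h\cap U_h).$$
Thus $\nu(D_j)\le1/32+\sum_{h\in H_j}\delta_h$, and (6) proves (8).

**Step 3: there are few families $\mathcal A$.** Put $v_0=0$. For $I\in\{0,\dots,t\}^k$, let $M_I$ be the $k\times k$ matrix with columns $v_i$, $i\in I$, and let $V_I$ be its column space. The *type* of the fingerprint is the list of the numbers
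$$\dim(V_{I_0}\cap\dots\cap V_{I_k})$$
over all $I_0,\dots,I_k$, with repetitions allowed.

The heads $g_i$ and the type determine $\mathcal A$, for the following reasons.

- They determine for each $x$ a tuple $I(x)$ with $V(x)=V_{I(x)}$. Take the first tuple of largest dimension with entries in $\{0\}\cup\{i:x\in S_{g_i}\}$.
- The set $A_B$ is unchanged if $B$ is replaced by the intersection of all $V(x)$ containing it. This intersection is either $\mathbb R^k$ or of the form $V_{I_1}\cap\dots\cap V_{I_k}$.
- For such a subspace $B$, comparing dimensions in the type decides whether $B\subseteq V_{I(x)}$.

To count types, consider the linear map
$$(u,z_0,\dots,z_k)\mapsto(u-M_{I_l}z_l)_{l=0}^k,\qquad u,z_l\in\mathbb R^k.$$
Its kernel has dimension $\dim\bigcap_lV_{I_l}+\sum_l\dim\ker M_{I_l}$. So the type is determined by the ranks of these maps and of the $M_I$. These are at most $2r^{2k^2}$ matrices with at most $2k^2$ rows, whose entries have degree at most one in $kt$ variables. By Lemma A.1, there are $\exp(O(k^3t\ln r))$ types.

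By (4), $N\le r\log w$, so the heads can be chosen in at most $(rN)^t\le e^{2t\Lambda}$ ways. For large $L$, the number of families $\mathcal A$ is therefore at most
$$\exp(O(k^3t\Lambda))=\exp\big(O(r/(Lk))\big)\le e^{m/256}.\tag{9}$$

**Step 4: a random task.** For each group, partition $W$ into *cells* according to membership in the supports of the sparse heads of that group. Independently for each group, pick a cell $Q$ with probability $\nu(Q)$. Give the $2k$ readers of the group independent uniform writers $x_j\in Q$. Each $x_j$ has law $\nu$.

Membership in a sparse support has entropy at most $p\ln(e/p)\le p\ln r$. By subadditivity of entropy,
$$\mathbb E\ln(1/\nu(Q))\le2kNp\ln r.$$
By Markov's inequality, (5) and (4), with probability at least $31/32$ we have
$$|Q|\ge w\,e^{-\beta Np-64kNp\ln r}\ge\sqrt w\ge r^2.$$
Call $j$ *repeated* if $x_j=x_{j'}$ for some $j'\ne j$. Given the cells and the other writers, $x_j$ is uniform on its cell. So $j$ is repeated with probability at most $1/32+1/r\le1/16$. With probability at least $1/2$, the following holds.

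> (P1) At most $|R|/8$ readers are repeated.

Now fix $\mathcal A$. The number of $j$ with $x_j\in D_j$ is a sum of $m$ independent variables in $[0,2k]$, one for each group. By (8), its mean is at most $|R|/16$. By Hoeffding's inequality, it exceeds $|R|/8$ with probability at most $e^{-m/128}$. By (9), the following holds with probability at least $1-e^{-m/256}>1/2$.

> (P2) For every fingerprint, at most $|R|/8$ readers have $x_j\in D_j$.

Fix a partial task $j\mapsto x_j$ with both properties.

**Step 5: this task cannot be realized.** Let $h_j$, $a_y$ and $b_j$ satisfy (1).

Consider the unrepeated readers of one group that use sparse heads. The support of each such head contains the whole cell of the group. On these readers, the matrix $(\langle a_{x_i},b_j\rangle)$ is therefore diagonal and nonsingular. So there are at most $k$ of them in each group, and at most $|R|/2$ in total.

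Let $R'$ be the set of unrepeated readers that use dense heads. We build a fingerprint greedily, starting from the empty sequence. While some unused $j\in R'$ satisfies
$$\nu\{x\in S_{h_j}\cap W:\ b_j\notin V(x)\}>\eta,$$
append $(h_j,b_j)$. Each such step raises $\mathbb E_{x\sim\nu}\dim V(x)$ by more than $\eta$, so there are at most $t$ steps. Pad the sequence to length $t$ with arbitrary heads and zero vectors.

Let $j\in R'$ be unused. The space $V(x_j)$ is spanned by queries $b_i$ with $x_j\in S_{h_i}$ and $x_i\ne x_j$. By (1), all of these are orthogonal to $a_{x_j}$, whereas $b_j$ is not. Hence $x_j\in A_{\mathbb Rb_j}$. The stopping rule gives $A_{\mathbb Rb_j}\subseteq U_{h_j}$. Since $x_j\in S_{h_j}$, it follows that $x_j\in D_j$.

By (P2), $|R'|\le t+|R|/8$. Together with (P1), this gives
$$|R|\le\frac{|R|}8+\frac{|R|}2+\frac{|R|}{16}+\frac{|R|}8<|R|,$$
a contradiction. ∎

### A.6 Proof of Proposition 2.4

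Put
$$d=\lfloor\tfrac14\log\log w\rfloor,\qquad u=2^{d+2},\qquad q=\lceil8r/d\rceil,\qquad n=\lceil64\lambda/d\rceil.$$
Then $2^{4d}\le r$. For large $w$, also $d\ge6$ and $u\le n/2$. Take a random pool with parameters $q$ and $n$. It has $O(r\lambda/d^2)$ heads per reader.

**Most readers have many small disjoint overheard sets.** Fix a partial task on $J$. Each reader scans its $n$ eligible heads in order, until it has accepted $u$ of them. It accepts $h$ if $|E_h|\le d$ and $E_h$ is disjoint from its previously accepted sets. Given the past, a head is rejected with probability at most
$$\Big(\frac{er}{qd}\Big)^d+\frac{ud}q\le2^{1-d}.$$
Call a reader *poor* if it accepts fewer than $u$ heads. This requires at least $n/2$ rejections, so it has probability at most $2^n2^{(1-d)n/2}\le2^{-dn/4}$.

The readers are independent. So at least $|J|/4$ of them are poor with probability at most
$$2^{|J|}2^{-dn|J|/16}\le(4rw)^{-|J|}.$$
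By a union bound, there is a pool for which this happens in no nonempty partial task. Fix that pool.

**Rank two serves half of the readers.** Colour the active writers independently and uniformly with two colours. Call $j$ *served* if one of its eligible heads overhears no writer of the same colour as $\pi(j)$. A reader that is not poor is unserved with probability at most $(1-2^{-d})^u\le e^{-4}$. Hence some colouring serves at least half of $J$.

The served readers whose writers have a given colour form a partial task in which the chosen heads overhear nothing. By Lemma 3.1, all served readers together are realized at rank at most two.

**The remainder.** Repeat this $\lceil2\log d\rceil$ times with the same pool. At most $r/d^2$ readers remain. Proposition 3.3 serves them at rank three with $O(r\lambda/d^2)$ further heads per reader. The total rank is at most $4\log d+5\le4\log\log\log w$. Since $\lambda=O(\log w)$, the bound follows. ∎
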